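\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\VCV}{\mathrm{VCV}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\title{One Window Suffices: A Short Proof of the Variance Frontier for Heavy-Tailed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The variance frontier theorem of Do and Nguyen describes when a heavy-tailed bandit learner can reach known-parameter rates without knowing any moment. We give a shorter proof of all three of its parts, for the same algorithm and with the stated constants. The analysis of the trimmed index uses one threshold and two concentration events, in place of two quantiles and six events. The threshold is a level of the censored second moment, which controls the hidden mean, the sampling error and the confidence width at once. The converse and both exchange bounds follow from a single inequality.
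\end{abstract}

\section{Introduction}

An optimistic bandit learner needs an upper confidence bound that it can compute. For heavy-tailed rewards, a known bound on a moment of known order supplies one \citep{bubeck2013}. Without this knowledge the resulting rates cannot be matched in general \citep{genalti2024}, and \citet{genalti2025} asked which assumptions restore them. \citet{do2026} answer with a condition on the optimal arm, \emph{variance-core visibility}. It requires that deleting rewards of probability \(p\) lower the mean by at most a multiple of \(\sqrt p\) times the spread of the remaining rewards. Their main theorem, the variance frontier, shows that this condition suffices for a trimmed index called VT-UCB. It also shows that the condition is necessary law by law, and that the two constants in the guarantee have the right order.

This paper proves that theorem through one function. For a reward \(X\) and a center \(z\), the \emph{censored second moment} is
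\[
Q(t)=\E\bigl[\min\{1,(X-z)^2/t^2\}\bigr].
\]
It is the probability outside the window \([z-t,z+t]\) plus the second moment inside it, in units of \(t^2\). Visibility involves the product of these two terms, and a bound on their sum bounds their product. They therefore need not be estimated separately. Moreover \(Q\) is continuous even when the law has atoms.

\subsection{Our results}

\textbf{Achievability from two sums.} The original proof brackets the empirical trimming threshold between two population quantiles by three binomial bounds. It then applies Bernstein's inequality to a truncated mean and to two truncated second moments, and treats large and small retained variance separately. We fix one window for each arm and sample size, and control two sums: the sample version of \(Q\), and the centered sum inside the window (Lemma~\ref{lem:window}). The first sum replaces all three binomial events and both second-moment events. The optimal arm and its competitors use the same lemma, at different levels of \(Q\).

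\textbf{Lower bounds from one inequality.} The original proof uses a likelihood-ratio argument for the converse and a separate asymptotic lemma for the exchange bounds. Lemma~\ref{lem:budget} gives both. The hard instances are those of \citet{do2026}, with one change. In the scale bound we tilt the competitor rather than the visible law, so that both means are exactly linear in one parameter.

\textbf{Scope.} Theorem~\ref{thm:frontier} is the full variance frontier, including every competitor exponent \(\varepsilon\in(0,1]\). The proof gives the scale constant \(3010(1+a)\) where the statement has \(4000(1+a)\), and it also recovers logarithmic regret for integrable competitors (Corollary~\ref{cor:integrable}). We do not revisit the other results of that paper, such as those for the larger visibility classes. Beyond elementary inequalities we use two standard tools, stated in Section~\ref{sec:model}.

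\subsection{Related work}

\textbf{The frontier.} The definitions, the algorithm and the theorem are due to \citet{do2026}, whose proof is the only earlier one we know. We keep their treatment of the pilot, including the observation that optimism holds at every center, and the usual UCB count. Lemma~\ref{lem:budget} applies the method of \citet{garivier2019}, who derive bandit lower bounds by testing with the fraction of pulls of an arm.

\textbf{Censored moments.} Choosing a scale as a level of \(Q\) is classical in the limit theory of censored sums \citep{hahn1990}. \citet{wang2021} use it to tune Huber estimators, and \citet{genalti2024} adapt their equation to compute the threshold of a bandit algorithm. Here the level enters only the analysis. Our contribution is to show that it linearizes the visibility condition and controls the order-statistic width of VT-UCB.

\textbf{Trimmed means.} Comparison with a fixed truncation is a familiar way to analyze trimming; see \citet{lugosi2019} and \citet{oliveira2023}. \citet{oliveira2025} condition on order statistics instead. \citet{hammouda2026} use a related fixed point of the truncated second moment to decide when computable confidence intervals exist.

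\section{Model, visibility and tools}\label{sec:model}

We use the setting of \citet{do2026}. Each of \(K\ge2\) arms produces independent rewards from an integrable law \(\nu_i\) with mean \(\mu_i\). The best arm \(i^\star\) is unique, the gaps are \(\Delta_i=\mu_{i^\star}-\mu_i\), and the horizon \(T\ge3\) is known. With \(N_i(T)\) the number of pulls of arm \(i\), the regret is \(R_T=\sum_i\Delta_i\E[N_i(T)]\). For \(0<\varepsilon\le1\) and a law \(\nu\) with mean \(\mu_\nu\), write
\[
\gamma_\varepsilon=\frac{\varepsilon}{1+\varepsilon},\qquad
\sigma_\varepsilon(\nu)=\bigl(\E_\nu[|X-\mu_\nu|^{1+\varepsilon}]\bigr)^{1/(1+\varepsilon)}.
\]
For a reward \(X\) with mean \(\mu\) and a set \(E\subseteq\mathbb R\) of positive probability, write
\[
p=\PP[X\notin E],\qquad \mu_E=\E[X\mid X\in E],\qquad v_E=(1-p)\Var[X\mid X\in E],
\]
\[
b_E=\E[(X-\mu)\mathbf 1_{\{X\notin E\}}]=(1-p)(\mu-\mu_E).
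\]

\begin{definition}[Variance-core visibility]
For \(a\ge0\) and \(0<q\le1/2\), the class \(\VCV(a,q)\) consists of the integrable laws such that \(b_E\le a\sqrt{pv_E}\) whenever \(0<p\le q\) and \(v_E<\infty\).
\end{definition}

\begin{definition}[Variance budget]
Let \(C_0,C_1\ge0\). A strategy has variance budget \((C_0,C_1)\) if
\[
\E[N_2(T)]\le\log T\left[C_0+\frac{C_1^2\Var(\pi)}{(\theta-\mu_\pi)^2}\right]
\]
for all \(T\ge3\) on all instances \((\delta_\theta,\pi)\) with \(\mu_\pi<\theta\) and \(\Var(\pi)<\infty\). Here \(\delta_\theta\) is the point mass at \(\theta\).
\end{definition}

The first tool is Bernstein's inequality \citep[eq.~(2.10)]{boucheron2013}. If \(\xi_1,\dots,\xi_n\) are independent and centered, \(|\xi_j|\le c\) and \(\sum_j\Var[\xi_j]\le v\), then for \(x>0\),
\begin{equation}\label{eq:bernstein}
\PP\Bigl[\Bigl|\sum_j\xi_j\Bigr|>x\Bigr]\le2\exp\Bigl(-\frac{x^2}{2v+2cx/3}\Bigr).
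\end{equation}
The second combines the chain rule and data processing for relative entropy \citep[eq.~(6)]{garivier2019}. Run any strategy on instances \((\nu_i)\) and \((\nu_i')\), with expectations \(\E\) and \(\E'\). Every \([0,1]\)-valued function \(F\) of the history up to time \(T\) satisfies
\begin{equation}\label{eq:information}
\sum_i\E[N_i(T)]\KL(\nu_i\Vert\nu_i')\ge\kl(\E[F],\E'[F]),
\end{equation}
where \(\kl(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}\ge x\log\frac1y-\log2\).

\section{The variance frontier}\label{sec:frontier}

Call a strategy \emph{uniformly efficient} on an instance when its regret there is \(o(T^\delta)\) for all \(\delta>0\). The algorithm VT-UCB is recalled in Section~\ref{sec:learner}.

\begin{theorem}[Variance frontier of Do and Nguyen]\label{thm:frontier}
Fix \(a\ge0\) and \(0<q\le1/2\).

\textup{(i) Achievability.} For all \(K\) and \(T\ge3\), on every instance with integrable arms and optimal law in \(\VCV(a,q)\), VT-UCB with inputs \((a,q)\) has
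\[
R_T\le\log T\sum_{i\ne i^\star}\Delta_i\left[40+\frac{50}q+\inf_{0<\varepsilon\le1}\left(\frac{4000(1+a)\sigma_\varepsilon(\nu_i)}{\Delta_i}\right)^{1/\gamma_\varepsilon}\right].
\]
Hence \((40+50/q,\,4000(1+a))\) is a variance budget for it.

\textup{(ii) Law-by-law converse.} Consider a strategy with variance budget \((C_0,C_1)\). Suppose that an integrable law \(\nu\) with mean \(\mu\) and a set \(E\) satisfy \(0<p\le1/2\), \(8C_0p\le1\), \(v_E<\infty\) and \(b_E>4C_1\sqrt{pv_E}\). Define
\[
d=\log\frac1{1-p},\quad\Delta=\frac{b_E}{2(1-p)},\quad\theta=\frac{\mu+\mu_E}2,\quad
\eta=2d\Bigl[C_0+\frac{4C_1^2(1-p)v_E}{b_E^2}\Bigr].
\]
Then \(\eta<1\), and \(R_T(\delta_\theta,\nu)\ge\frac\Delta4T^{1-\eta}\) for every horizon with \(2\eta\log T\le dT\).

\textup{(iii) Exchange.} A strategy with variance budget \((C_0,C_1)\) can be uniformly efficient on all two-armed instances with optimal law in \(\VCV(a,q)\) only if
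\[
C_0\ge\frac1{\log\frac1{1-q}}\ge\frac{1-q}q\qquad\text{and}\qquad C_1\ge\sqrt{a^2+2}.
\]
\end{theorem}

Parts (ii) and (iii) come from the following inequality.

\begin{lemma}[Budget inequality]\label{lem:budget}
Consider a strategy with variance budget \((C_0,C_1)\). Suppose \(\mu_\pi<\theta<\mu_\nu\), and that \(\Var(\pi)\) and \(\kappa=\KL(\pi\Vert\nu)\) are finite. Put \(B=C_0+C_1^2\Var(\pi)/(\theta-\mu_\pi)^2\) and \(x_T=1-B\log T/T\). If \(x_T>0\), then
\[
R_T(\delta_\theta,\nu)\ge(\mu_\nu-\theta)\,T\,\bigl(2T^{B\kappa}\bigr)^{-1/x_T}.
\]
\end{lemma}
\begin{proof}
Take \(F=N_1(T)/T\). On \((\delta_\theta,\pi)\) the budget gives \(\E[N_2(T)]\le B\log T\), so \(F\) has mean at least \(x_T\). On \((\delta_\theta,\nu)\) its mean is \(y=R_T(\delta_\theta,\nu)/[(\mu_\nu-\theta)T]\). By \eqref{eq:information}, \(B\kappa\log T\ge x_T\log(1/y)-\log2\), which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}\textup{(ii)}]
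Take \(\pi=\nu(\cdot\mid E)\). Then \(\kappa=d\), \(\Var(\pi)=v_E/(1-p)\) and \(\theta-\mu_\pi=\mu-\theta=\Delta>0\), so \(B\kappa=\eta/2\). The condition on \(T\) gives \(x_T\ge3/4>1/2\), and Lemma~\ref{lem:budget} yields \(R_T\ge\Delta T(2T^{\eta/2})^{-2}=\frac\Delta4T^{1-\eta}\). Finally, \((1-p)d\le p\le1/2\) gives \(\eta\le4C_0p+8C_1^2pv_E/b_E^2<\frac12+\frac12\).
\end{proof}

Appendix~\ref{app:exchange} obtains part (iii) from two further choices of \((\pi,\nu)\). Part (i) is the subject of the next section.

\section{One window for each arm}\label{sec:learner}

VT-UCB has parameters \(\ell=\lceil24\log T\rceil\), \(m=2\lceil16\log T\rceil+1\) and \(n_0=\lceil2\ell/q\rceil\). As far as the horizon allows, it begins by drawing \(m\) pilot rewards and then \(n_0\) fresh rewards from each arm. The pilot rewards of arm \(i\) serve only to compute their median \(Z_i\).

Consider an arm with pilot median \(z\) and fresh rewards \(X_1,\dots,X_n\), where \(n\ge n_0\). Put \(r=\ell/n\) and \(k=n-\ell\), so that
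\begin{equation}\label{eq:r}
2r\le q\le\tfrac12,\qquad r\le\ell/k\le\tfrac43r.
\end{equation}
Let \(S\) index the \(k\) rewards closest to \(z\), with ties broken by index, and define
\[
\widehat\mu=\frac1k\sum_{j\in S}X_j,\qquad
\widehat V=\frac1k\sum_{j\in S}(X_j-z)^2,\qquad
\widehat M=\max_{j\in S}|X_j-z|,
\]
\[
\widehat w=\sqrt{2r\widehat V}+9r\widehat M,\qquad U=\widehat\mu+3(1+a)\widehat w.
\]
In each remaining round the algorithm pulls the first arm with the largest index \(U\).

\begin{theorem}[Pull count]\label{thm:count}
In the setting of Theorem~\ref{thm:frontier}\textup{(i)}, every \(i\ne i^\star\) and \(\varepsilon\in(0,1]\) satisfy
\[
\E[N_i(T)]\le m+n_0+9+\ell\left(\frac{602(1+a)\sigma_\varepsilon(\nu_i)}{\Delta_i}\right)^{1/\gamma_\varepsilon}.
\]
\end{theorem}

The proof is in Appendices~\ref{app:window} and~\ref{app:count}. It measures every error in the unit \(rt\), where \(t\) is the radius of the window. The key fact is that trimming removes at most \(\ell\) from the censored sum \(\sum_j\min\{1,(X_j-z)^2/t^2\}\). For the optimal arm we take \(Q(t)=2r\). The sum is then at least \(4\ell/3\) with high probability, and what survives trimming makes the width large enough. For a competitor we take \(Q(t)\le r/3\). The sum is then at most \(\ell\), so all retained rewards lie in the window and the width is small.

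\begin{proof}[Proof of Theorem~\ref{thm:frontier}\textup{(i)}]
For \(T\le5\) we have \(N_i(T)\le T\le40\log T\). For \(T\ge6\), the bound \(\ell\le25\log T\) gives
\[
m+n_0+9\le(32+50/q)\log T+13\le(40+50/q)\log T.
\]
Since \(25\le5^{1/\gamma_\varepsilon}\), the last term of Theorem~\ref{thm:count} is at most \((3010(1+a)\sigma_\varepsilon(\nu_i)/\Delta_i)^{1/\gamma_\varepsilon}\log T\). Take the infimum over \(\varepsilon\), multiply by \(\Delta_i\) and sum. Point masses lie in \(\VCV(a,q)\), so the choice \(\varepsilon=1\) gives the budget.
\end{proof}

\section{A consequence and conclusion}

The same window recovers the first-moment guarantee that \citet{do2026} prove for this index. The proof is at the end of Appendix~\ref{app:count}, and Theorem~\ref{thm:frontier} does not depend on it.

\begin{corollary}[Integrable competitors]\label{cor:integrable}
On every instance of Theorem~\ref{thm:frontier}\textup{(i)}, VT-UCB has \(R_T=O(\log T)\), even if no arm has a moment of order above one.
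\end{corollary}

\textbf{Conclusion.} The analysis of VT-UCB does not need to locate the trimming threshold among the quantiles of the reward law. It needs only to compare one censored sum with the trimming count. Optimism follows when the sum is well above that count, and a short width follows when it is below.

\appendix

\section{The exchange bounds}\label{app:exchange}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}\textup{(iii)}]
Lemma~\ref{lem:budget} gives \(R_T(\delta_\theta,\nu)\ge T^{1-B\kappa-o(1)}\). For \(\nu\in\VCV(a,q)\), uniform efficiency therefore forces \(B\kappa\ge1\). Letting \(\theta\uparrow\mu_\nu\), we obtain
\begin{equation}\label{eq:exchange}
\KL(\pi\Vert\nu)\left[C_0+\frac{C_1^2\Var(\pi)}{(\mu_\nu-\mu_\pi)^2}\right]\ge1.
\end{equation}

\emph{Allowance.} Take \(\pi=\delta_0\) and \(\nu=\mathrm{Bernoulli}(u)\) with \(q<u<1\). A set with \(p\le q\) retains the upper atom, so \(b_E\le0\) and \(\nu\in\VCV(a,q)\). Now \eqref{eq:exchange} reads \(C_0\log\frac1{1-u}\ge1\). Let \(u\downarrow q\) and use \(\log\frac1{1-q}\le\frac q{1-q}\).

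\emph{Scale.} The law \(\rho=\frac15\delta_{-2}+\frac45\delta_{1/2}\) has mean zero and variance one. For small \(s>0\), take
\[
\pi(dx)=(1-2sx)\,\rho(dx),\qquad\nu=(1-a^2s^2)\,\rho+a^2s^2\,\delta_{1/s}.
\]
Then \(\mu_\pi=-2s\), \(\mu_\nu=a^2s\) and \(\Var(\pi)=1+O(s)\).

To check that \(\nu\in\VCV(a,q)\), let \(E\) have \(0<p\le q\). It retains the atom at \(1/2\), whose mass exceeds \(1/2\). If it omits \(-2\), then \(\mu_E\ge1/2>\mu_\nu\) and \(b_E<0\). Otherwise it omits only the atom at \(1/s\), so \(p=a^2s^2\), \(v_E=1-p\) and \(b_E=(1-p)a^2s\le a\sqrt{pv_E}\).

Since \((1+u)\log(1+u)=u+u^2/2+O(u^3)\),
\[
\KL(\pi\Vert\nu)=\log\frac1{1-a^2s^2}+\E_\rho[(1-2sX)\log(1-2sX)]=(a^2+2)s^2+O(s^3).
\]
As \(\mu_\nu-\mu_\pi=(a^2+2)s\), letting \(s\downarrow0\) in \eqref{eq:exchange} gives \(C_1^2/(a^2+2)\ge1\).
\end{proof}

\section{Trimming against a window}\label{app:window}

Fix a center \(z\) and \(n\ge n_0\) independent copies \(X_1,\dots,X_n\) of a reward \(X\) with mean \(\mu\). Put \(\phi_t(x)=\min\{1,(x-z)^2/t^2\}\) for \(t>0\), and \(\phi_0(x)=\mathbf1_{\{x\ne z\}}\). By dominated convergence, \(Q(t)=\E[\phi_t(X)]\) is continuous on \([0,\infty)\) and tends to zero at infinity. Outside the window \(E=[z-t,z+t]\) we have \(\phi_t=1\), and inside it \(t^2\phi_t(x)=(x-z)^2\). Hence
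\begin{equation}\label{eq:split}
p\le Q(t),\qquad v_E\le\E[(X-z)^2\mathbf1_{\{X\in E\}}]=t^2\,(Q(t)-p).
\end{equation}
Write \(\Phi=\sum_{j=1}^n\phi_t(X_j)\) for the censored sum.

\begin{lemma}[Window]\label{lem:window}
If \(t\ge0\) and \(Q(t)\le2r\), then with probability at least \(1-4/T^2\),
\[
|\Phi-nQ(t)|\le\frac{2\ell}3\qquad\text{and}\qquad|\widehat\mu-\mu_E|\le\frac\ell k\,(2t+4\widehat M).
\]
\end{lemma}
\begin{proof}
Let \(J=\{j:X_j\in E\}\) and \(D=\sum_{j=1}^n(X_j-\mu_E)\mathbf1_{\{X_j\in E\}}\). Apply \eqref{eq:bernstein} to \(\Phi-nQ(t)\) with \((c,v,x)=(1,2\ell,2\ell/3)\), and to \(D\) with \((c,v,x)=(2t,2\ell t^2,\ell t)\). The variance bounds follow from \(\phi_t^2\le\phi_t\) and from \eqref{eq:split}. If \(t=0\), then \(D=0\) and the second application is not needed. Thus \(|\Phi-nQ(t)|\le2\ell/3\) and \(|D|\le\ell t\), except with probability at most \(2e^{-\ell/10}+2e^{-3\ell/16}\le4/T^2\).

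The sets \(S\) and \(J\) are nested. If \(\widehat M\le t\), then \(S\subseteq J\) and \(|J\setminus S|\le\ell\), so
\[
k|\widehat\mu-\mu_E|\le|J|\,|\widehat\mu-\mu_E|=\Bigl|D-\sum_{j\in J\setminus S}(X_j-\widehat\mu)\Bigr|\le\ell t+\ell(t+\widehat M).
\]
If \(\widehat M>t\), then \(J\subseteq S\) and \(|S\setminus J|=n-|J|-\ell\le\Phi-\ell\le2\ell\), so
\[
k|\widehat\mu-\mu_E|=\Bigl|D+\sum_{j\in S\setminus J}(X_j-\mu_E)\Bigr|\le\ell t+2\ell\cdot2\widehat M.\qedhere
\]
\end{proof}

\begin{lemma}[Both sides of the index]\label{lem:index}
For every center \(z\), each of the following conclusions holds with probability at least \(1-4/T^2\).

\textup{(a)} If the law of \(X\) is in \(\VCV(a,q)\), then \(U\ge\mu\).

\textup{(b)} If \(t\ge0\) and \(Q(t)\le r/3\), then \(U\le\mu_E+40(1+a)rt\).
\end{lemma}
\begin{proof}
(a) Let \(t\) be the least nonnegative number with \(Q(t)\le2r\). By continuity, \(t=0\) or \(Q(t)=2r\). From \eqref{eq:split} we get \(p\le2r\le q\) and \(pv_E\le t^2p(2r-p)\le r^2t^2\). Visibility, or \(b_E=0\) when \(p=0\), gives
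\[
\mu-\mu_E=\frac{b_E}{1-p}\le2a\,rt.
\]
Work on the event of Lemma~\ref{lem:window}. Either \(t=0\) or \(\Phi\ge4\ell/3\), and the \(\ell\) discarded rewards contribute at most \(\ell\) to \(\Phi\). Therefore
\[
k\widehat V\ge t^2\sum_{j\in S}\phi_t(X_j)\ge t^2(\Phi-\ell)\ge\ell t^2/3.
\]
Together with \(r\ge\frac34\ell/k\) from \eqref{eq:r}, this yields
\[
3\widehat w\ge\frac\ell k\Bigl(\frac{3t}{\sqrt2}+\frac{81}4\widehat M\Bigr)\ge\frac\ell k\,(2t+4\widehat M).
\]
The right side is at least \(\mu_E-\widehat\mu\) and at least \(2rt\). Hence \(\mu\le\widehat\mu+3\widehat w+3a\widehat w=U\).

(b) On the event of Lemma~\ref{lem:window}, \(\Phi\le\ell/3+2\ell/3=\ell\). At most \(\ell\) rewards then lie outside \(E\), so \(\widehat M\le t\) and \(\widehat V\le t^2\Phi/k\le\frac43rt^2\). It follows that \(\widehat\mu-\mu_E\le8rt\) and \(3\widehat w\le3(\sqrt{8/3}+9)rt\le32rt\).
\end{proof}

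\section{Proof of Theorem~\ref{thm:count}}\label{app:count}

Draw the pilot and fresh rewards of all arms in advance. Fix \(i\ne i^\star\), let \(X\sim\nu_i\), and write \(\gamma=\gamma_\varepsilon\) and \(\sigma=\sigma_\varepsilon(\nu_i)\). We may assume \(\sigma<\infty\).

\textbf{The pilot.} Put \(\tau=\E[|X-\mu_i|]\le\sigma\). By Markov's inequality, a reward is farther than \(4\tau\) from \(\mu_i\) with probability at most \(1/4\). If the median \(Z_i\) is that far, so are more than \(m/2\) pilot rewards. Thus \eqref{eq:bernstein} with \((c,v,x)=(1,m/4,m/4)\) gives
\begin{equation}\label{eq:pilot}
\PP[|Z_i-\mu_i|>4\tau]\le2e^{-3m/32}\le2/T^3.
\end{equation}
Condition on all pilots, and suppose that \(z=Z_i\) satisfies \(|z-\mu_i|\le4\tau\).

\textbf{The competitor's window.} At fresh sample size \(n\), take \(t=15\sigma r^{-1/(1+\varepsilon)}\), so that \(rt=15\sigma r^\gamma\). If \(\sigma=0\), then \(X=z\) almost surely and \(Q(t)=0\). Otherwise \(\min\{1,u^2\}\le|u|^{1+\varepsilon}\) and Minkowski's inequality give
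\[
Q(t)\le(5\sigma/t)^{1+\varepsilon}\le r/3.
\]
By H\"older's inequality, \(\mu_E-\mu_i=-b_E/(1-p)\le2\sigma p^\gamma\le2\sigma r^\gamma\). So on the event of Lemma~\ref{lem:index}(b), the index of arm \(i\) is at most
\[
\mu_i+602(1+a)\sigma(\ell/n)^\gamma.
\]

\textbf{Counting.} For every \(n_0\le n\le T\), apply Lemma~\ref{lem:index}(a) to the first \(n\) fresh rewards of arm \(i^\star\), and Lemma~\ref{lem:index}(b) to those of arm \(i\). With \eqref{eq:pilot}, the total failure probability is at most \(8/T+2/T^3\le9/T\). Failures therefore contribute at most \(9\) to \(\E[N_i(T)]\). If there is no failure, the optimal index is always at least \(\mu_{i^\star}\). After initialization, arm \(i\) can then be pulled at fresh sample size \(n\) only if
\[
n\le\ell\bigl(602(1+a)\sigma/\Delta_i\bigr)^{1/\gamma}.
\]
Each such \(n\) accounts for at most one pull, and initialization accounts for at most \(m+n_0\). This proves Theorem~\ref{thm:count}. \qed

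\begin{proof}[Proof of Corollary~\ref{cor:integrable}]
The bound \eqref{eq:pilot} needs only a first moment, and \(|z-\mu_i|\le4\tau\) implies \(|X-z|\le W:=|X-\mu_i|+4\tau\). Take \(t=c/r\) with \(c=\Delta_i/[80(1+a)]\). Since \(\min\{t,W^2/t\}\le W\), dominated convergence gives
\[
Q(t)/r\le c^{-1}\,\E[\min\{t,W^2/t\}]\longrightarrow0\qquad(r\to0).
\]
As \(p\le Q(t)\), absolute continuity of the integral also gives \(\mu_E\to\mu_i\), uniformly over these centers. So there is \(r_i>0\), independent of \(z\) and \(T\), such that \(Q(t)\le r/3\) and \(\mu_E-\mu_i<\Delta_i/2\) whenever \(r\le r_i\). For \(n\ge\max\{n_0,\ell/r_i\}\), the event of Lemma~\ref{lem:index}(b) puts the index of arm \(i\) strictly below \(\mu_{i^\star}\). The same count gives \(\E[N_i(T)]\le m+n_0+9+\ell/r_i=O(\log T)\).
\end{proof}

\end{document}
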